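\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Rnd}{\mathrm{Rnd}}
\newcommand{\Hard}{\mathrm{Hard}}

\begin{document}
\title{Randomization and Minimax Duality\\ in Approximately Smooth Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical exactly optimal first-order methods are certified by a single hard function. We show that such a certificate need not exist when smoothness holds only approximately. We give a class of convex functions that are Lipschitz, smooth, and uniformly close to a smoother convex function, on which a random choice among fixed-step methods beats every deterministic first-order method in unrestricted dimension. With $N$ oracle calls and an initial distance equal to a suitable multiple of $N^{3/2}$, the ratio of the two risks stays below a constant less than one for all large $N$. The constant we obtain is extremely close to one. Two positive results delimit this duality gap. For convex functions within $\delta$ of an $L$-smooth convex function, with or without a Lipschitz bound, we determine the exact minimax risk for every $N$ and prove strong duality. For every inexactly smooth class of Zoll and Grimmer, we prove that the gap is worth at most $O(\log N)$ oracle calls.
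\end{abstract}

\section{Introduction}
The design of first-order methods for large-scale convex problems
$$f_\star=\min_{x\in\R^d}f(x)$$
can be viewed as a game between a method and a problem instance. Several of these games have been solved exactly, including those for Lipschitz functions~\cite{kelley}, smooth functions~\cite{ogm,drori17}, and smooth strongly convex functions~\cite{drori26}. Each solution pairs a fixed-step method with a single function that is equally hard for every span method. Such a function also defeats every random choice of span method.

Zoll and Grimmer~\cite{zg} recently extended this design program to $L(\cdot)$-inexactly smooth functions. Building on~\cite{dgn}, they consider convex $f$ with
\begin{equation}\label{eq:inexact}
f(y)\le f(x)+\inner{g}{y-x}+\frac{L(\delta)}{2}\|y-x\|^2+\delta
\qquad\forall x,y,\ g\in\partial f(x),\ \delta\ge0 .
\end{equation}
They observe that the minimax and maximin values of the game often agree, and they prove this for $L(\delta)=\kappa/\delta$. Here we ask whether this strong duality is a general feature of approximate smoothness.

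There are two natural ways to be smooth up to an additive error. One is~\eqref{eq:inexact}. The other, in the spirit of~\cite{bt}, calls a convex $f\colon\R^d\to\R$ \emph{$(L,\delta)$-smoothable} if
\begin{equation}\label{eq:smoothable}
f\le h\le f+\delta\quad\text{for some $L$-smooth convex function $h$.}
\end{equation}
The method has no access to $h$. The two notions agree up to a factor of two in $L$ and $\delta$ (Lemma~\ref{lem:variance}), but we find that they behave differently under duality.

To state our results, fix a class of functions and consider its members, in every dimension, with a minimizer satisfying $\|x_\star\|\le D$. A method receives exact values and subgradients $g_0,\dots,g_{N-1}$ at $N$ points and returns $x_N$. Its error is $f(x_N)-f_\star$. A span method has $x_0=0$ and $x_n\in\mathrm{span}\{g_0,\dots,g_{n-1}\}$. A fixed-step method has $x_n=-\sum_{i<n}W_{n,i}g_i$ for a prescribed matrix $W$. We compare four quantities:
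\begin{itemize}
\item[] $\Det_N$, the best worst-case error of a deterministic method, with no span restriction;
\item[] $\Fix_N$, the best worst-case error of a fixed-step method;
\item[] $\Rnd_N$, the best worst-case expected error when $W$ is drawn at random from a finite set;
\item[] $\Hard_N$, the largest error that one instance forces on all span methods.
\end{itemize}
All are understood as infima or suprema. Clearly $\Hard_N\le\Rnd_N\le\Fix_N$. The maximin value of~\cite{zg} is $\Hard_N$, and their minimax value lies between $\Det_N$ and $\Fix_N$.

For the standard convex classes, randomization does not improve dimension-free rates~\cite{ny,ws}. It is known to help in nonsmooth nonconvex optimization~\cite{jordan}. It also helps against restricted families of deterministic methods, such as stepsize schedules and fixed-step methods~\cite{ap,rand}. We know of no earlier class of convex functions defined by uniform smoothness bounds on which it beats all deterministic methods in dimension-free objective error.

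\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A Duality Gap.} Theorem~\ref{thm:gap} gives a fixed class of Lipschitz, smooth, smoothable functions with $\Hard_N\le\Rnd_N\le(1-\gamma')\Det_N$ for all large $N$ and $D=AN^{3/2}$, where $A,\gamma'>0$ are constants. Thus randomization improves the leading constant, and no single instance certifies the deterministic risk, even asymptotically.
\item \textbf{Exact Duality for Smoothable Functions.} For $(L,\delta)$-smoothable functions with an optional Lipschitz bound, Theorem~\ref{thm:exact} shows that all four quantities equal the value of an explicit convex program, for every $N$. The two ends of this family are the smooth and the Lipschitz classes.
\item \textbf{Near Duality for Inexactly Smooth Functions.} For every $L(\cdot)$ allowed in~\cite{zg}, Theorem~\ref{thm:near} shows that their design program determines all four quantities up to $3\log_2N+O(1)$ oracle calls.\end{itemize}
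The first result is qualitative. Its constant $\gamma'$ is tiny, $D$ grows with $N$, and the distribution over methods comes from a separation argument. Its class is defined by~\eqref{eq:smoothable}. We do not decide whether duality is exact for every class defined by~\eqref{eq:inexact}.

\section{Preliminaries and Smoothable Function Calculus}\label{sec:prelim}
We normalize $f_\star=0$ and number the coordinates $x^{(i)}$ from zero. For an index set $I$, let $\Delta(I)$ be the set of $\alpha\ge0$ supported on $I$ with $\sum_i\alpha_i\le1$.

\begin{lemma}\label{lem:variance}
Let $f$ be $(L,\delta)$-smoothable, let $\ell_i$ be affine minorants of $f$ with slopes $g_i$, and let $\alpha$ be a probability vector. Then
\begin{equation}\label{eq:variance}
\sum_i\alpha_i\ell_i(x)+\frac1{2L}\Big(\sum_i\alpha_i\|g_i\|^2-\Big\|\sum_i\alpha_ig_i\Big\|^2\Big)-\delta\le f(x)\qquad\forall x .
\end{equation}
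Moreover, $f$ satisfies the inequality in~\eqref{eq:inexact} with the pair $(2L,2\delta)$. Conversely, a convex function that satisfies it with the pair $(L,\delta)$ is $(L,\delta)$-smoothable.
\end{lemma}
\begin{proof}
An affine $\ell$ with slope $g$ lies below $a+\inner{p}{\cdot-x}+\frac L2\|\cdot-x\|^2$ exactly when $\ell(x)+\|g-p\|^2/(2L)\le a$. Take $a=h(x)$ and $p=\nabla h(x)$ and average over $i$. This gives~\eqref{eq:variance}, since the mean minimizes $\sum_i\alpha_i\|g_i-p\|^2$. Taking $\ell$ tangent to $f$ at $x$ gives $\|g-p\|^2\le2L\delta$, and the second claim follows from Young's inequality.

For the converse, let $P$ be the supremum of $\ell+\|g\|^2/(2L)$ over all tangent planes $\ell$ of $f$, and let $h(x)=\min_z\{P(z)+\frac L2\|z-x\|^2\}$. Then $h$ is $L$-smooth, convex, and above every tangent plane. For $g_x\in\partial f(x)$, choosing $z=x-g_x/L$ gives $h(x)\le\sup_\ell\{\ell(x)+\|g-g_x\|^2/(2L)\}\le f(x)+\delta$.
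\end{proof}

\subsection{Hard instances and fixed-step methods}
A function with a subgradient oracle is a \emph{zero-chain}~\cite{cdhs} if the returned subgradient is supported on coordinates $\le k$ whenever $x$ vanishes on coordinates $\ge k$. Suppose that a zero-chain $F$ in the class has at least $N+1$ coordinates, and that $F-F_\star\ge\eps$ wherever the last coordinate vanishes. Then
\begin{equation}\label{eq:chain}
\Hard_N\ge\eps\quad\text{and}\quad\Det_N\ge\eps .
\end{equation}
The first bound is immediate. The second uses the usual rotation argument~\cite{ny,cdhs}: embed $F$ in a larger space, and choose the $k$th coordinate direction only after seeing $x_k$, orthogonal to $x_0,\dots,x_k$ and to the earlier directions. Each $x_k$ then vanishes on coordinates $\ge k$. All our classes are invariant under such embeddings.

Our deterministic upper bounds use a version of the constructive approach of Drori and Taylor~\cite{dt}. Write $\ell_i(x)=f(x_i)+\inner{g_i}{x-x_i}$ for $0\le i\le N$. Let $q$ denote any affine function of the Gram matrix of $g_0,\dots,g_N$. A \emph{forward inequality} is one that holds throughout the class, at arbitrary points, and has one of the forms
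$$q\le0,\qquad \sum_{i\ge k}\alpha_i\ell_i(x_k)+q\le f(x_k),\qquad \sum_{i}\alpha_i\ell_i(x_\star)+q\le0,$$
where $\alpha\ge0$ and $\sum_i\alpha_i\le1$. Its \emph{diagonal version} is the affine constraint on scalars $(v_i,f_i,t_i)$ obtained by replacing $f(x_k)$ with $f_k$, $\ell_i(x_k)$ with $f_i$, $\ell_i(x_\star)$ with $f_i-t_i$, and the Gram matrix with $\mathrm{diag}(v)$.

\begin{lemma}\label{lem:ssep}
Consider maximizing $f_N$ subject to $v>0$, $\sum_it_i^2/v_i\le D^2$, and the diagonal versions of finitely many forward inequalities. Suppose that some feasible point has $t=0$ and some optimal point has $t>0$. Then a fixed-step method has worst-case error at most the optimal value.
\end{lemma}
The proof is deferred to Appendix~\ref{app}.

\subsection{Running maxima}
Fix numbers $v_i>0$ and $f_i$, and put $u_i=f_i+v_i/2$ and $y_i=\sqrt{v_i}\,x^{(i)}$. For a finite index set $I$, define
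\begin{equation}\label{eq:h}
h_I(x)=\max_{\alpha\in\Delta(I)}\sum_i\Big(\alpha_i(u_i+y_i)-\frac{\alpha_i^2v_i}{2}\Big).
\end{equation}
This is the conjugate of a $1$-strongly convex function, so it is $1$-smooth and convex. It lies above $0$ and above $f_i+y_i$ for each $i\in I$. It need not be a zero-chain, because its gradient may spread over many unexplored coordinates.

To remove this leak, let $\hat h_I$ be defined by~\eqref{eq:h} with $y_i$ replaced by the running maximum $\hat y_i=\max\{y_j:j\in I,\ j\le i\}$. Fixing $\alpha$ and a \emph{leader} $j(i)\le i$ for each $i$ gives an affine function, and $\hat h_I$ is the maximum of these. Their slopes lie in the convex hull of $0$ and the vectors $\sqrt{v_i}e_i$. If $k\in I$ and $x$ vanishes on coordinates $\ge k$, then all leaders can be taken $\le k$. The next lemma bounds the cost of this modification.

\begin{lemma}\label{lem:order}
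Suppose that $u_i$ is nonincreasing in $i$. Suppose also that for every $j\in I$ and every probability vector $\beta$ on $\{i\in I:i\ge j\}$,
$$\sum_i\Big(\beta_if_i+\frac{\beta_i(1-\beta_i)v_i}{2}\Big)\le f_j+\delta' .$$
Then $h_I\le\hat h_I\le h_I+\delta'$.
\end{lemma}
\begin{proof}
The first inequality holds because $\hat y\ge y$. For the second, let $\alpha$ attain $\hat h_I(x)$. Split $I$ into the blocks on which $\hat y$ is constant. The first index $j$ of a block has $y_j=\hat y_j$. Write $\alpha=s\beta$ on that block, with $\beta$ a probability vector, and move the whole mass $s$ to $j$. The objective falls by
$$s\Big(\sum_i\beta_iu_i-u_j\Big)+\frac{s^2}{2}\Big(v_j-\sum_i\beta_i^2v_i\Big)
\le s^2\Big(\sum_i\Big(\beta_iu_i-\frac{\beta_i^2v_i}{2}\Big)-f_j\Big)\le s^2\delta' .$$
The first inequality uses $\sum_i\beta_iu_i\le u_j$ and $s^2\le s$. Doing this in every block gives a candidate for $h_I(x)$, at a total loss of at most $\delta'$.
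\end{proof}

\section{A Duality Gap and the Advantage of Randomization}\label{sec:gap}
Let $\mathcal C(\delta,\eta)$ be the class of convex functions that are $1$-Lipschitz, $(1/\eta)$-smooth, and $(1,\delta)$-smoothable.

\begin{theorem}\label{thm:gap}
There are absolute constants $\delta,\eta,\gamma,A,N_0>0$ such that, on $\mathcal C(\delta,\eta)$, for all $N\ge N_0$ and $D\ge AN^{3/2}$,
$$\Hard_N\le\Rnd_N\le\Det_N-\gamma N .$$
In particular, $\Rnd_N\le(1-\gamma/A)\Det_N$ when $N\ge N_0$ and $D=AN^{3/2}$.
\end{theorem}

The gap has a simple source. Applied to many orthogonal gradients,~\eqref{eq:variance} produces a nearly flat minorant of $f$. On the instances that are worst for greedy subspace search, this minorant almost touches $f$ at the current point. Eight short accelerated steps, which we call an \emph{inspection}, then make at least as much progress as nine greedy steps are guaranteed to make. A fixed instance must guard against inspection at almost every stage. An adversary facing a deterministic method needs to do so only when it is inspected.

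Throughout this section we fix
\begin{gather*}
m=2^{13},\qquad c=\frac{2}{m(m+1)},\qquad w_i=c\,(m-i)_+\ \ (i\ge0),\qquad \mu=\sum_iiw_i,\\
\zeta=\frac c4,\qquad \eta=\frac{\zeta^4}{256},\qquad \delta=\frac{1-\|w\|^2}{2}-c\mu+2\eta,\qquad \sigma=\frac{\eta}{2m} .
\end{gather*}
We also fix an integer $B$ with $(B-m)(c+2\sigma)\ge B(c+\sigma)$, and write $Q=D/\sqrt{N+1}$. The vector $w$ is a probability vector with $\mu<m$ and $\|w\|\le\sqrt{w_0}<1/64$. By the first-order conditions, it attains the following maximum over probability vectors on $\{0,1,\dots\}$:
\begin{equation}\label{eq:w}
\max_\beta\Big\{\frac{1-\|\beta\|^2}{2}-c\sum_ii\beta_i\Big\}=\delta-2\eta .
\end{equation}

\begin{proposition}\label{prop:lower}
If $N\ge1$ and $Q\ge4N$, then $\Det_N\ge Q-cN/2-N^2/Q-2$.
\end{proposition}

\begin{proposition}\label{prop:upper}
If $N$ exceeds an absolute constant and $Q\ge8B(N+1)/\sigma$, then $\Rnd_N\le Q-cN/2-\sigma N/4+1$.
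\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gap}]
Take $A=24B/\sigma$. Both propositions then apply, and $N^2/Q\le\sigma N/16$. Hence $\Det_N-\Rnd_N\ge3\sigma N/16-3$, which is at least $\gamma N$ for $\gamma=\sigma/8$ and large $N$. For the last claim, the subgradient method gives $\Det_N\le Q\le AN$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
Set $v_i=1$ and $f_i=\eps+c(N-i)$ for $0\le i\le N$, where
\begin{equation}\label{eq:eps}
\eps=\sqrt{Q^2-\frac{c^2N(N+2)}{12}}-\frac{cN}{2}-\frac12\ \ge\ Q-\frac{N^2}{Q}-\frac{cN}{2}-\frac12\ \ge\ 1 .
\end{equation}
This choice makes $\sum_iu_i^2=D^2$. For $I\subseteq\{0,\dots,N\}$, let $Z_I=\hat h_I-\delta$. Deleting indices from $I$ can only decrease $Z_I$. By~\eqref{eq:w} and Lemma~\ref{lem:order},
\begin{equation}\label{eq:sandwich}
h_I-\delta\le Z_I\le h_I-2\eta .
\end{equation}

We use two facts about the maximizer $\alpha$ in the definition of $Z_I(x)$. First, any other feasible $\alpha'$ gives a value smaller by at least $\|\alpha-\alpha'\|^2/2$. Second, if $N\in I$ and $x^{(N)}\ge-\eta$, then $u_N+\hat y_N>1$, and so
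\begin{equation}\label{eq:threshold}
\alpha_i=(u_i+\hat y_i-\tau)_+\quad(i\in I),\qquad\text{where $\tau$ is determined by }\sum_i\alpha_i=1 .
\end{equation}

\paragraph{The adversary.}
Fix a deterministic method. We rotate as in Section~\ref{sec:prelim}, so that $x_n$ vanishes on coordinates $\ge n$. The adversary maintains an index set $I_n$ and a finite set $\mathcal L_n$ of affine functions. Initially $I_0=\{0,\dots,N\}$ and $\mathcal L_0$ contains only the zero function. Put
$$F_n=\max\Big\{Z_{I_n},\ \max_{\ell\in\mathcal L_n}\ell\Big\}.$$
At the query $x_n$, with $n<N$, let $\alpha$ attain $Z_{I_n}(x_n)$. Let $r=\max\{x_n^{(j)}:j\in I_n,\ j<n\}$, with $r=-\infty$ for $n=0$. For a cutoff $k$, define
$$P_k(x)=\sum_{i\in I_n}\Big(\alpha_i\big(u_i+x^{(j(i))}\big)-\frac{\alpha_i^2}{2}\Big)-\delta,$$
where $j(i)$ maximizes $x_n^{(j)}$ over $j\in I_n$ with $j\le\min\{i,k\}$. Then $P_k\le Z_{I_n}$ everywhere, and $P_n(x_n)=Z_{I_n}(x_n)$. The update has three types.
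\begin{enumerate}
\item If $\alpha_n<\zeta$, delete $n$ from the index set.
\item If $\alpha_n\ge\zeta$ and $r>-\zeta^2/4$, delete $n$ and add $\ell_n=P_{n-1}$.
\item If $\alpha_n\ge\zeta$ and $r\le-\zeta^2/4$, keep $n$ and add $\ell_n=P_n+2\eta$.
\end{enumerate}
Query $0$ has type~3, since $\alpha_0\ge c$ by~\eqref{eq:threshold}. The adversary answers with the value and gradient at $x_n$ of the Moreau envelope
$$\mathcal EF_{n+1}(x)=\min_z\Big\{F_{n+1}(z)+\frac{\|z-x\|^2}{2\eta}\Big\}.$$
All the functions $F_n$, $Z_I$, $\ell_n$ are $1$-Lipschitz. The answer is therefore determined by $F_{n+1}$ on the closed ball $\mathbb B_n$ of radius $\eta$ about $x_n$. Also, if one of these functions exceeds another by $2\eta$ at $x_n$, it dominates it on $\mathbb B_n$.

We claim that on $\mathbb B_s$, the function $F_{s+1}$ depends only on coordinates $\le s$ and equals $F_N$. The first part justifies the rotation. The second shows that all answers are those of $f=\mathcal EF_N$. The claim follows from the next three steps.

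\paragraph{Step 1: queries of type 1.}
Let query $s$ have type~1, with threshold $\tau$. At $x_s$, the value $\hat y_i$ is the same for all $i\ge s$. Hence $u_i+\hat y_i<\tau+\zeta-c=\tau-3\zeta$ for $i>s$. The indices below $s$ carry mass greater than $1-\zeta$, so deleting $s$ lowers the threshold by at most $\zeta$. Moving within $\mathbb B_s$ changes each $\hat y_i$, and thus the threshold, by at most $\eta<\zeta$. So throughout $\mathbb B_s$, the maximizer for $Z_{I_{s+1}}$ is supported below $s$. On this ball, $Z_{I_{s+1}}$ therefore depends only on coordinates below $s$ and is unchanged by later deletions.

\paragraph{Step 2: queries of types 2 and 3.}
For type~2, we have $\ell_s(x_s)\ge Z_{I_s}(x_s)-\zeta^2/4$. Deleting $s$ lowers $Z_{I_s}(x_s)$ by at least $\alpha_s^2/2\ge\zeta^2/2$. Thus
\begin{equation}\label{eq:type2}
\ell_s(x_s)\ge Z_{I_{s+1}}(x_s)+\zeta^2/4\ge Z_{I_{s+1}}(x_s)+4\eta .
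\end{equation}
For type~3, $\ell_s(x_s)=Z_{I_{s+1}}(x_s)+2\eta$. In both cases $\ell_s$ dominates $Z_{I_{s+1}}$, and every later $Z_{I_n}$, on $\mathbb B_s$.

\paragraph{Step 3: later planes.}
We show that $\ell_n\le F_{s+1}$ on $\mathbb B_s$ for $n>s$. If query $n$ has type~2, this holds because $\ell_n\le Z_{I_n}\le Z_{I_{s+1}}$. If it has type~3, it suffices to prove
\begin{equation}\label{eq:later}
P_n(x_s)\le F_{s+1}(x_s)-4\eta .
\end{equation}
When query $s$ has type~2, this follows from~\eqref{eq:type2}. Otherwise, let $\alpha$ attain $Z_{I_n}(x_n)$ and let $\alpha'$ attain $Z_{I_n}(x_s)$. Then
$$P_n(x_s)\le Z_{I_n}(x_s)-\tfrac12\|\alpha-\alpha'\|^2 .$$
When query $s$ has type~1, Step~1 gives $\alpha'_n=0$. Since $\alpha_n\ge\zeta$, we obtain~\eqref{eq:later}.

When query $s$ has type~3, let $k$ be the predecessor of $n$ in $I_n$, and let $b=u_k-u_n\ge c$. Since $k\ge s$, the point $x_s$ has $\hat y_k=\hat y_n$. So~\eqref{eq:threshold} gives $\alpha'_n=(\alpha'_k-b)_+$. At $x_n$ we have $\hat y_k\le\hat y_n-\zeta^2/4$, so $\alpha_k\le\alpha_n+b-\zeta^2/4$. Together with $\alpha_n\ge\zeta$, this gives $\alpha_n\ge(\alpha_k-b)_++\zeta^2/4$. Therefore
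$$|\alpha_n-\alpha'_n|+|\alpha_k-\alpha'_k|\ge\zeta^2/4 .$$
It follows that $\|\alpha-\alpha'\|^2/2\ge\zeta^4/64=4\eta$. This proves~\eqref{eq:later} and the claim.

\paragraph{The final instance.}
By~\eqref{eq:sandwich}, each added plane satisfies $\ell_n\le h_{I_n}$. It involves only coordinates that are never deleted. Sending the deleted coordinates to $-\infty$ gives $\ell_n\le h_{I_N}$. Hence
$$h_{I_N}-\delta\le F_N\le h_{I_N}.$$
The Moreau envelope preserves these inequalities, Lipschitz bounds, and $1$-smoothness, and it is $(1/\eta)$-smooth. So $f\in\mathcal C(\delta,\eta)$. At $x_\star=-(u_0,\dots,u_N)$ we have $h_{I_N}=0$. Since $0\le f\le F_N$, this point minimizes $f$, and $\|x_\star\|=D$. Finally, $N\in I_N$ and $x_N^{(N)}=0$, so
$$f(x_N)\ge F_N(x_N)-\eta/2\ge\eps-\delta-\eta/2\ge\eps-1 .$$
With~\eqref{eq:eps}, this proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}
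Put $\eps_0=Q-cN/2-\sigma N/4$, so that $\eps_0\ge Q/2\ge1$. We first show that on each coercive instance, some span method, chosen with knowledge of the instance, has error at most $\eps_0$. We then remove both the coercivity and this knowledge.

\paragraph{Two moves.}
Let $f\in\mathcal C(\delta,\eta)$ be coercive. We maintain a subspace $V$ of the span of the observed gradients, starting from $\{0\}$. Its \emph{level} is $\varphi(V)=\min_Vf$. Its \emph{progress} is the squared norm of the projection of $x_\star$ onto $V$, which never exceeds $D^2$.

A \emph{greedy step} queries a minimizer of $f$ on $V$ and adjoins the gradient $g$ to $V$. Here $g\perp V$ and $\inner{g}{-x_\star}\ge\varphi(V)$. When the level is positive, progress thus increases by at least $\varphi(V)^2/\|g\|^2\ge\varphi(V)^2$.

An \emph{inspection} uses eight queries. Starting from $y_0=0$, for $n=0,\dots,7$ it queries a minimizer $z_n$ of $f$ on $y_n+V$ and sets
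$$d_n=\nabla f(z_n),\qquad S_n=d_0+\dots+d_n,\qquad y_{n+1}=y_n-\eta d_n-2\eta S_n .$$
It then adjoins $S_7$ to $V$. This recursion is the undamped limit of the optimized gradient method~\cite{ogm}. All $d_n$ and $y_n$ are orthogonal to $V$, and $\|y_n\|\le\eta n(n+2)\le63\eta$ for $n\le7$. In particular, $|f(z_n)-\varphi(V)|\le63\eta$. By convexity, if $\varphi(V)\ge1$ then
\begin{equation}\label{eq:cut}
\inner{S_7}{-x_\star}\ge\sum_{n=0}^7\big(f(z_n)-\inner{d_n}{y_n}\big)\ge8\big(\varphi(V)-126\eta\big)\ge7.5\,\varphi(V).
\end{equation}

\begin{lemma}\label{lem:inspect}
Suppose that $\varphi(V)\ge1$. Suppose also that $f$ has an affine minorant $\pi$ with $\pi(0)\ge\varphi(V)-4\eta$, whose slope is orthogonal to $V$ and has norm at most $1/64$. Then an inspection increases progress by at least $9\varphi(V)^2$.
\end{lemma}
\begin{proof}
Since $f$ is convex and $(1/\eta)$-smooth,
\begin{align*}
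f(z_n)-f(z_{n+1})&\ge\inner{d_{n+1}}{y_n-y_{n+1}}+\frac\eta2\|d_n-d_{n+1}\|^2\\
&=\eta\big(\|S_{n+1}\|^2-\|S_n\|^2\big)+\frac\eta2\big(\|d_n\|^2-\|d_{n+1}\|^2\big).
\end{align*}
Summing gives $\varphi(V)-f(z_7)\ge\eta(\|S_7\|^2-1)$. On the other hand, $f(z_7)\ge\pi(0)-\|y_7\|/64\ge\varphi(V)-5\eta$. So $\|S_7\|^2\le6$. The claim follows from~\eqref{eq:cut}, because $7.5^2/6>9$.
\end{proof}

Suppose, for a contradiction, that every sequence of moves using at most $N$ queries ends at a level above $\eps_0$.

\paragraph{Blocks.}
Let $V$ be reached with at most $N-B$ queries. We claim that $B$ further queries reach a subspace $V'$ satisfying one of the following:
\begin{itemize}
\item[(a)] progress increases by at least $(B+\sigma)\varphi(V')^2$;
\item[(b)] progress increases by at least $B\varphi(V')^2$, and $\varphi(V)-\varphi(V')\ge(c+\sigma)B$.
\end{itemize}
Consider $B$ greedy steps from $V$, with subspaces $V_k$, levels $\varphi_k$, and orthogonal gradients $g_k$. If some $\|g_k\|^2<1-\eta$, then (a) holds. Assume otherwise. For $0\le k\le B-m$, apply~\eqref{eq:variance} with weights $w_i$ to the tangent planes $\varphi_{k+i}+\inner{g_{k+i}}{\cdot}$, for $0\le i<m$. This gives an affine minorant $\pi_k$ whose slope is orthogonal to $V_k$ and has norm at most $\|w\|$. It satisfies
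$$\pi_k(0)\ge\sum_iw_i\varphi_{k+i}+\frac{1-\|w\|^2}{2}-\frac\eta2-\delta\ge\sum_iw_i\varphi_{k+i}+c\mu-3\eta .$$
If $\pi_k(0)\ge\varphi_k-4\eta$ for some $k$, take $k$ greedy steps, inspect, and finish the block greedily. By Lemma~\ref{lem:inspect}, (a) holds. In the remaining case, $\sum_iw_i(\varphi_k-\varphi_{k+i})\ge c\mu+\eta$ for every $k\le B-m$. Summing over $k$ gives
$$\mu(\varphi_0-\varphi_B)\ge(B-m)(c\mu+\eta).$$
Since $\eta/\mu\ge2\sigma$, our choice of $B$ gives (b).

\paragraph{Summing over blocks.}
Run $J=\lfloor N/B\rfloor$ such blocks and spend the remaining queries greedily. Let $\eps>\eps_0$ be the final level. One more greedy step, used only in the analysis, adds at least $\eps^2$ to the progress. Let $a$ be the number of blocks of kind (a), and let $\lambda_j$ be the level after block $j$. Then
$$D^2\ge B\sum_{j=1}^J\lambda_j^2+(N+1-JB)\eps^2+\sigma a\eps^2,\qquad \lambda_j\ge\eps+(c+\sigma)B(J-j-a).$$
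Let $\bar\lambda$ be the mean of the $N+1$ numbers consisting of $B$ copies of each $\lambda_j$ and $N+1-JB$ copies of $\eps$. For $N$ above an absolute constant,
$$\bar\lambda\ge\eps+\frac{(c+\sigma)(N-2B)^2}{2(N+1)}-aB\ge\eps+\frac{cN}{2}+\frac{\sigma N}{4}-aB>Q-aB .$$
Jensen's inequality and $\bar\lambda^2\ge2Q\bar\lambda-Q^2$ now give
$$Q^2\ge\bar\lambda^2+\frac{\sigma a\eps^2}{N+1}>Q^2-2QaB+\frac{\sigma aQ^2}{4(N+1)}\ge Q^2,$$
a contradiction. Hence some sequence of moves using at most $N$ queries reaches a level at most $\eps_0$. We stop it the first time this happens and return a minimizer on $V$, repeating that point if queries remain.

\paragraph{Bounded coefficients.}
Now let $f$ be any instance. Let $\chi(x)=\max_{0\le s\le1}\{s(\|x\|-D)-s^2/2\}$. This function is convex, nonnegative, $1$-Lipschitz and $1$-smooth, and it vanishes on the ball of radius $D$. With $\omega=1/(4Q)$, the function $\tilde f=(1-\omega)f+\omega\chi$ is therefore a coercive member of $\mathcal C(\delta,\eta)$ that is minimized at $x_\star$. Applying the above to $\tilde f$ yields $f(x_N)\le\eps_0/(1-\omega)\le\eps_0+1/2$.

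Every point used has $\tilde f\le D+1$, so its norm is bounded in terms of $N$ and $D$. The vectors adjoined to $V$ are mutually orthogonal. Each has inner product at least $1$ with $-x_\star$, and hence norm at least $1/D$. So each point is a combination of earlier gradients of $\tilde f$ with coefficients bounded in terms of $N$ and $D$. Since $\nabla\tilde f(x)=(1-\omega)\nabla f(x)+s(x)x$ with $0\le s(x)\le1$, induction gives the same conclusion for gradients of $f$.

Thus there is a compact set of matrices such that, on each instance, one of them has error at most $\eps_0+1/2$. Gradients in the class are uniformly bounded and uniformly Lipschitz, so the error is Lipschitz in $W$ on this set, uniformly over instances. Passing to a finite net gives matrices $W^1,\dots,W^p$ such that, on each instance, one of them has error at most $\eps_0+1$.

\paragraph{Mixing.}
The last step is a direct-sum argument, of the kind used for projected subgradient methods in~\cite{zzx}. Let $E\subset\R^p$ be the set of error vectors of $W^1,\dots,W^p$ over all instances. Given instances $f_1,f_2$ and $0<\theta<1$, consider
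$$f(x,x')=\theta f_1\big(x/\sqrt\theta\big)+(1-\theta)f_2\big(x'/\sqrt{1-\theta}\big).$$
This operation preserves the Lipschitz bound, the smoothness bound, smoothability, and the bound $\|x_\star\|\le D$. A fixed-step method with iterates $x_n$ on $f_1$ and $x_n'$ on $f_2$ has iterates $(\sqrt\theta\,x_n,\sqrt{1-\theta}\,x_n')$ on $f$. Hence $E$ is convex. It is disjoint from the open orthant $(\eps_0+1,\infty)^p$. A separating hyperplane gives a probability vector $\nu$ with $\inner{\nu}{e}\le\eps_0+1$ for all $e\in E$. Running $W^l$ with probability $\nu_l$ proves the proposition.\qed

\section{Exact and Near Duality}\label{sec:positive}
The class in Theorem~\ref{thm:gap} combines smoothability with smoothness at a finer scale. Section~\ref{subsec:exact} shows that the gap vanishes if the finer condition is dropped. Section~\ref{subsec:near} shows that it is at most logarithmic if every scale is described by~\eqref{eq:inexact}.

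\subsection{An Exactly Optimal Method for Smoothable Convex Minimization}\label{subsec:exact}
Dividing $f$ by $L$, we may take $L=1$. Let $V_N$ be the value of the following convex program, in which $i$ and $k$ range over $0,\dots,N$:
\begin{equation}\label{eq:program}
V_N=\begin{cases}
\displaystyle\max_{v,f,t}& f_N\\
\text{s.t.}& 0<v_i\le M^2,\quad f_0\ge\dots\ge f_N,\quad t_i\ge f_i,\quad \sum_it_i^2/v_i\le D^2,\\[2pt]
&\sum_i\big(\alpha_if_i+\frac12\alpha_i(1-\alpha_i)v_i\big)\le f_k+\delta\quad\forall\alpha\in\Delta(\{k,\dots,N\}),\\[2pt]
&\sum_i\big(\alpha_i(f_i-t_i)+\frac12\alpha_i(1-\alpha_i)v_i\big)\le\delta\quad\forall\alpha\in\Delta(\{0,\dots,N\}).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:exact}
Let $N\ge1$, $\delta,D>0$ and $M\in(0,\infty]$. On the class of $M$-Lipschitz, $(1,\delta)$-smoothable convex functions,
$$\Hard_N=\Rnd_N=\Det_N=\Fix_N=V_N,$$
and a fixed-step method attains this value.
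\end{theorem}
For $\delta\ge M^2/2$, the class contains all $M$-Lipschitz convex functions and $V_N=MD/\sqrt{N+1}$. The boundary case $\delta=0$, $M=\infty$ is the smooth class solved in~\cite{ogm,drori17}. The proof needs the following ordering property, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:monotone}
Program~\eqref{eq:program} has an optimal solution with $f_N>0$ in which $u_i=f_i+v_i/2$ and $t_i$ are nonincreasing in $i$. This solution remains optimal when only finitely many suitable $\alpha$ are retained.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
The last two families of constraints are diagonal versions of~\eqref{eq:variance}, with weight $1-\sum_i\alpha_i$ on the zero minorant. The constraints $v_i\le M^2$, $f_k\ge f_{k+1}$ and $t_i\ge f_i$ come from the Lipschitz bound and convexity. Taking $f=t=0$ and $v$ small is feasible. So Lemmas~\ref{lem:ssep} and~\ref{lem:monotone} give a fixed-step method with error at most $V_N$.

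For the lower bound, take the solution from Lemma~\ref{lem:monotone} and $I=\{0,\dots,N\}$. Define
$$F(x)=\max\Big\{0,\ \max_i\big(f_i+\sqrt{v_i}\,x^{(i)}\big),\ \hat h_I(x)-\delta\Big\}.$$
Lemma~\ref{lem:order} gives $h_I-\delta\le F\le h_I$, and $F$ is $M$-Lipschitz. If $x$ vanishes on coordinates $\ge k$, the middle maximum is attained at some $i\le k$, and the leaders in $\hat h_I$ can be taken $\le k$. So $F$ admits a zero-chain oracle.

Let $x_\star^{(i)}=-t_i/\sqrt{v_i}$, so that $\|x_\star\|\le D$. Since $t$ is nonincreasing, $\hat y=y$ at $x_\star$. The last constraint then gives $\hat h_I(x_\star)=h_I(x_\star)\le\delta$. Hence $F(x_\star)=0=\min F$. As $F\ge f_N=V_N$ wherever $x^{(N)}=0$, the result follows from~\eqref{eq:chain}.
\end{proof}

\subsection{Near Duality for Inexactly Smooth Problems}\label{subsec:near}
Let $L(\cdot)$ satisfy the standing assumptions of~\cite{zg}. That is, it is positive, finite for $\delta>0$, convex, lower semicontinuous and nonincreasing, and $1/L(\cdot)$ is concave. Define
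$$H(v)=\sup_{\delta>0}\Big\{\frac{v}{2L(\delta)}-\delta\Big\}\qquad(v\ge0).$$
This function is convex, nondecreasing, lower semicontinuous and finite near $0$, with $H(0)=0$. By~\cite[Lemma~2.4]{zg}, a convex $f$ satisfies~\eqref{eq:inexact} if and only if
\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\inner{g_x}{y-x}+H(\|g_x-g_y\|^2)
\end{equation}
for all $x,y$, $g_x\in\partial f(x)$ and $g_y\in\partial f(y)$. After its free variables are eliminated, the design program of~\cite[Section~4.1]{zg} reads
$$U_N=\sup\Big\{f_N:\ v_i>0,\ \ f_i\ge H(v_i),\ \ f_i-f_j\ge H(v_i+v_j)\ (i<j),\ \ \sum_{i=0}^N\frac{(f_i+H(v_i))^2}{v_i}\le D^2\Big\}.$$
Their interpolation theorem relates such programs to actual functions up to a constant factor in $L(\cdot)$. The next theorem avoids that loss.

\begin{theorem}\label{thm:near}
Consider the $L(\cdot)$-inexactly smooth convex functions and any $D>0$. If the integers $N,K$ satisfy $1\le N\le K-6-3\log_2(K+1)$, then $\Hard_N$, $\Rnd_N$, $\Det_N$ and $\Fix_N$ all lie in $[U_K,U_N]$.
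\end{theorem}

\begin{proof}
\emph{Upper bound.} Introduce variables $t_i\ge f_i+H(v_i)$, so that the distance constraint becomes $\sum_it_i^2/v_i\le D^2$. The other constraints are diagonal versions of~\eqref{eq:coco}, one for each pair and each $\delta>0$. They imply the convexity constraints $f_0\ge\dots\ge f_N$ and $t_i\ge f_i$. Consider finite subfamilies that contain these and the constraints with $\delta=1$. For such a subfamily and any $\eps>0$, the feasible points with $f_N\ge\eps$ form a compact set, because
$$\eps\le f_i\le t_i\le D\sqrt{v_i}\qquad\text{and}\qquad v_i\le2L(1)(1+t_i).$$
By compactness, for each $\eps>U_N$ some such subfamily has value below $\eps$. Its value is positive and attained, so Lemma~\ref{lem:ssep} gives $\Fix_N\le U_N$. Compactness also shows that $U_K$ is attained.

\emph{A family of hard instances.} Take $\eps>0$ and $\bar v_0,\dots,\bar v_{n-1}>0$ with $c_i=H(2\bar v_i)<\infty$. Put $T_i=\eps+\sum_{j\ge i}c_j$. In the style of~\cite{drori17}, define
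$$F(x)=\max_{\alpha\in\Delta(\{0,\dots,n-1\})}\sum_i\Big(\alpha_i\big(T_i+\sqrt{\bar v_i}\,x^{(i)}\big)-\frac{c_i\alpha_i^2}{2}\Big).$$
Its subgradients are the vectors $(\alpha_i\sqrt{\bar v_i})_i$ with $\alpha$ a maximizer. Let $a$ be the difference of maximizers at $x$ and $y$. Then $\sum_ia_i^2/2\le1$, so Jensen's inequality gives
$$F(y)-F(x)-\inner{g_x}{y-x}\ge\sum_i\frac{a_i^2}{2}H(2\bar v_i)\ge H\Big(\sum_ia_i^2\bar v_i\Big).$$
This is~\eqref{eq:coco}. If $x$ vanishes on coordinates $\ge k$, moving mass $s$ from later indices to $k$ gains at least $sc_k$ in the linear term and loses at most $sc_k$ in the quadratic term. So $F$ admits a zero-chain oracle. It has minimum $0$ at $(-T_i/\sqrt{\bar v_i})_i$, and $F\ge\eps$ wherever the last coordinate vanishes. By~\eqref{eq:chain}, it remains to find such data with $\eps=U_K$, $n\ge N+1$ and $\sum_iT_i^2/\bar v_i\le D^2$.

\emph{The range of levels.} Let $(v,f)$ attain $\eps=U_K$. Then $f_0+H(v_0)\le D\sqrt{v_0}$. Put $b=D\sqrt{v_0}/(8(K+1)^3)$ and $v'=v_0/(16(K+1)^3)$. Convexity gives $H(2v')\le b$. So the point with all squared norms equal to $v'$ and levels $(2K+1-i)b$ is feasible. Its value is $(K+1)b$, whence
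\begin{equation}\label{eq:range}
f_0\le D\sqrt{v_0}\le8(K+1)^2\eps .
\end{equation}

\emph{Pruning.} For $0\le i<K$, let $\bar v_i=(v_i+v_{i+1})/2$, so that $c_i\le f_i-f_{i+1}$. Convexity of $1/v$ and monotonicity of $f$ give $\sum_if_{i+1}^2/\bar v_i\le D^2$. Discard an index with the largest term, leaving a sum of at most $(1-1/K)D^2$. Scan the other indices in decreasing order, with a reserve $R$ that starts at $\eps/(2K)$. Whenever $c_i>R$, discard $i$ and add $c_i$ to $R$.

Each discard in the scan at least doubles $R$, and always $R\le f_0$. By~\eqref{eq:range}, the scan discards at most $4+3\log_2(K+1)$ indices. So at least $N+1$ indices remain. For a remaining index $i$, the number $c_i$ is at most $\eps/(2K)$ plus the sum of the discarded $c_j$ with $j>i$. Forming $T_i$ from the remaining indices therefore gives
$$T_i\le f_{i+1}+\frac{\eps}{2K}\le\Big(1+\frac1{2K}\Big)f_{i+1}.$$
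Since $(1+\frac1{2K})^2(1-\frac1K)\le1$, we conclude that $\sum_iT_i^2/\bar v_i\le D^2$.
\end{proof}

\appendix
\section{Deferred Proofs for Algorithm Design}\label{app}
Both proofs use the following fact~\cite[Theorem~28.2]{rock}. A convex program on an open convex domain, with finite value, has Lagrange multipliers if some feasible point satisfies its nonaffine constraints strictly.

\begin{proof}[\bf Proof of Lemma~\ref{lem:ssep}]
Let $\rho/2$ be the multiplier of the distance constraint, and put $a_i=\rho t_i/v_i$ at the optimum. Combine the affine constraints with their multipliers. By stationarity, the $f$-part of this combination is $f_N$, and the coefficient of $t_i$ is $-a_i$. The $f$-coefficients of a constraint at $x_k$ have a nonpositive sum, while those of the constraints at $x_\star$ total $\sum_ia_i$. Hence $\sum_ia_i\ge1$, so $\rho>0$ and every $a_i>0$. Stationarity in $v$ now shows that the combination has the form
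$$f_N-\sum_ia_it_i+\sum_i\frac{a_i^2}{2\rho}v_i-b\le0$$
for a constant $b$. Evaluating the Lagrangian shows that the optimal value is $b+\rho D^2/2$.

The same combination of the original forward inequalities reads
$$f(x_N)+\sum_n\Big\langle g_n,\ a_nx_\star-\Lambda_nx_n+\sum_{k<n}(\lambda_{k,n}x_k+r_{k,n}g_k)\Big\rangle+\sum_n\frac{a_n^2}{2\rho}\|g_n\|^2\le b .$$
Here $\lambda_{k,n}\ge0$ is the total weight on $\ell_n(x_k)$, the number $r_{k,n}$ is the coefficient of $\inner{g_k}{g_n}$, and $\Lambda_n=a_n+\sum_{k<n}\lambda_{k,n}>0$. Consider the fixed-step method
$$x_n=\frac1{\Lambda_n}\sum_{k<n}\Big(\lambda_{k,n}x_k+\Big(r_{k,n}-\frac{a_ka_n}{\rho}\Big)g_k\Big).$$
With $p=\sum_na_ng_n$, it satisfies $f(x_N)\le b-\inner{p}{x_\star}-\|p\|^2/(2\rho)\le b+\rho D^2/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:monotone}]
Taking $v$ small and all $f_i=t_i$ equal to a small positive number shows that $V_N>0$. When $f_N\ge0$, the last constraint with $\alpha=e_i/2$ gives $v_i/4\le2\delta+t_i\le2\delta+D\sqrt{v_i}$, and also $v_i\ge f_N^2/D^2$. So an optimal solution exists by compactness.

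Write each family of constraints as one constraint by maximizing over $\alpha$. The maximizers are unique, so these constraints are differentiable. At the optimum, the maximizers are $a_i^k/v_i$ (for $i\ge k$) and $a_i^\star/v_i$, where
$$a_i^k=(u_i-\tau_k)_+,\qquad a_i^\star=(u_i-t_i-\theta)_+$$
for some $\tau_k,\theta\ge0$. The point with $f=t=0$ and $v$ small satisfies the nonaffine constraints strictly, so the KKT conditions hold. They are also the KKT conditions of the program that retains only these maximizers. This proves the last claim of the lemma.

As in the preceding proof, the multiplier of the distance constraint is positive. Scale all multipliers so that it equals $1/2$. Let $\lambda_k$ and $\nu$ be the multipliers of the last two families, and let $\omega_i/2$ be that of $v_i\le M^2$. Stationarity in $t_i$ gives $t_i\ge\nu a_i^\star$, with equality if $t_i>f_i$. Therefore
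\begin{equation}\label{eq:t}
t_i=\max\Big\{f_i,\ \frac{\nu}{1+\nu}(u_i-\theta)\Big\}.
\end{equation}
So it suffices to prove that $u$ is nonincreasing. Stationarity in $v_i$ gives
\begin{equation}\label{eq:v}
t_i^2-\nu a_i^\star(v_i-a_i^\star)=\sum_{k\le i}\lambda_ka_i^k(v_i-a_i^k)+\omega_iv_i^2 .
\end{equation}
By~\eqref{eq:t} and $v_i=2(u_i-f_i)$, the left side is a continuous function $\Phi(f_i,u_i)$, namely
$$\Phi(f,u)=\begin{cases}
f^2&\text{if }\nu a^\star=0,\\
f^2-\nu\big((u-f)^2-\theta^2\big)&\text{if }\nu a^\star>0\text{ and }t=f,\\
\frac{\nu}{1+\nu}(u-\theta)(2f-u-\theta)&\text{if }t>f .
\end{cases}$$
On $0<f<u$, it is nondecreasing in $f$ and nonincreasing in $u$. It is strictly decreasing in $u$ where $\nu a^\star>0$.

Suppose that $j<i$ and $u_i>u_j$. Since $f_i\le f_j$, the left side of~\eqref{eq:v} is no larger at $i$ than at $j$. Also $v_i-v_j\ge2(u_i-u_j)>0$, so $\omega_j=0$. For each $k\le j$ we have $a_i^k\ge a_j^k$ and $v_i-a_i^k\ge v_j-a_j^k\ge0$. So the right side is no smaller at $i$ than at $j$.

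One of these comparisons is strict. If $\nu a_j^\star>0$, the first one is. Otherwise both sides at $j$ equal $f_j^2>0$. Some term $\lambda_ka_j^k(v_j-a_j^k)$ is then positive, and it is strictly larger at $i$. Either case contradicts~\eqref{eq:v}.
\end{proof}

\end{document}
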